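# The Value of Interventional Pre-training for Causal Foundation Models on Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect in a time series can be predicted by a Prior-Data Fitted Network (PFN) pre-trained on interventions, or by an adjustment formula applied to a network pre-trained only to forecast. We determine, for every temporal causal graph, how far the second approach can fall behind the first. Suppose that every causal path leaves the confounded component of the treatment on its first edge. Under an overlap assumption, the squared gap summed over all time steps is then at most a constant times the sum of two quantities: the forecaster's excess pre-training loss, and the prior mutual information between two blocks of mechanisms. Neither ergodicity nor a bound on model complexity is needed. In the back-door setting we find the optimal constant for the log loss to within 1/4. If the graphical condition fails, every procedure can incur a total gap of $n^{1-o(1)}$ over $n$ steps, even with independent mechanisms and vanishing excess loss. This already happens for identifiable effects without hidden variables.

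## 1. Introduction

Thumm et al. (2026a) pre-train two networks on one prior over temporal causal models, the first on interventional targets and the second on observational ones. They also compare against adjustment formulas applied to general-purpose foundation models. One combination is absent from this comparison: adjustment applied to an observational network trained on the *same* prior.

This combination need not reproduce the causal network, even when the formula is valid in every model of the prior. Observing a treatment value is evidence about the unknown mechanisms, whereas forcing it is not. Classical Bayesian theory removes this difficulty by assuming independent priors on the treatment and outcome mechanisms (Rubin, 1978). Temporal priors have a reason to violate that assumption, since stability constrains the mechanisms jointly. The prior of Thumm et al. (2026a), for example, rescales all lagged weights by one common factor. We therefore ask: *How much can interventional pre-training add to observational pre-training followed by adjustment?*

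In this work, we show that the worst-case total gain over $n$ steps is either bounded or nearly linear in $n$, and that a simple graphical condition decides which. The results hold at finite sample sizes and cover dependent mechanisms, autoregressive hidden confounders and imperfectly trained forecasters. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2. Methodology: Adjusting an Observational Forecaster

**Temporal Causal Structures** Fix a time-lagged DAG $\mathcal G=(G_0,\dots,G_K)$ on finitely many variables with standard Borel state spaces. Of these, $N$ are observed, including the treatment $a$ and the outcome $y\neq a$. The others are hidden, and we delete those with no observed descendant. A *node* is a variable at a particular time.

A Temporal Structural Causal Model (TSCM) $\psi$ assigns each variable a *mechanism*: a Markov kernel given its parents, used at all times $t\ge0$. Parents at negative times take a blank value. Mechanisms of observed variables have strictly positive, uniformly bounded densities $k_v(\cdot\mid\mathrm{pa})$. Hidden mechanisms are arbitrary. This includes additive Gaussian noise of fixed variance.

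We list the observed nodes as $z_1,z_2,\dots$, ordered by time and then by a topological order of $G_0$. A *forecaster* $q$ is any family of conditional densities $q(z_j\mid z_{<j})$. A prior $\Pi$ over TSCMs induces the Bayes forecaster $p$. Writing $\mathcal D_0^{n-1}$ for the first $n$ observed time steps, the *excess pre-training loss* of $q$ is

$$\mathcal E_n(q)=\mathrm{KL}\big(p(\mathcal D_0^{n-1})\,\|\,q(\mathcal D_0^{n-1})\big).$$

**Interventions and Interventional Distributions** A query consists of a horizon $h\ge0$ and a nonempty set $S\subseteq\{0,\dots,h\}$. After observing $\mathcal D=\mathcal D_0^{T-1}$, we force the nodes $a_{T+s}$, $s\in S$, to values $\mathbf a$. These are independent draws from a density $\rho$, which may depend on $\mathcal D$. An ideal causal PFN outputs the conditional interventional distribution

$$\mathrm{CID}_T=\int p^\psi(y_{T+h}\mid do(\mathbf a),\mathcal D)\,\Pi(d\psi\mid\mathcal D).$$

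We measure any other sequence of predictions $\hat p_T(\cdot\mid\mathbf a,\mathcal D)$ by its *total gap*

$$R_n(\hat p)=\sum_{T=0}^{n-h-1}\mathbb E\,\mathrm{TV}(\mathrm{CID}_T,\hat p_T)^2,$$

where the expectation is over $\mathcal D\sim p$ and $\mathbf a$. Trivially $R_n\le n$.

**The Exit Condition** Join each hidden variable to its children, at any lag. Let $A$ be the connected component of $a$ in the resulting undirected graph on variables, and let $B$ be its complement. A *causal path* is a directed path from an intervened node to $y_{T+h}$ that meets no other intervened node. The query satisfies the *exit condition* if the second node of every causal path belongs to $B$.

**Adjustment** Let $w$ collect the $M=N(h+1)$ observed nodes at times $T,\dots,T+h$. Let $w^*$ be $w$ with the intervened entries overwritten by $\mathbf a$. For a block $C\in\{A,B\}$, put

$$q_C(w)=\prod_{j:\,w_j\text{ belongs to }C}q(w_j\mid\mathcal D,w_{<j}).$$

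We define $\mathrm{Adj}_T[q]$ as the $y_{T+h}$-marginal of the probability density

$$q_A(w)\,q_B(w^*).\tag{1}$$

To sample from it, run the forecaster with two contexts: nodes in $A$ see the sampled treatments, and nodes in $B$ see the forced ones. This is the construction of Tian and Pearl (2002), applied to $q$. At $h=0$ it gives the usual formulas in the back-door and front-door graphs.

### 2.1. Coupling and Overlap of a Prior

Write $\psi=(\theta_A,\theta_B)$ for the mechanisms of the two blocks. The *coupling* of the prior is the mutual information

$$\mathcal I=I(\theta_A;\theta_B).$$

The prior has *overlap* $\kappa$ if

$$\int\frac{k_v(z\mid\mathrm{pa})^2}{k_v'(z\mid\mathrm{pa}')}\,dz\le\kappa\qquad\text{and}\qquad\rho\le\kappa\,k_a(\cdot\mid\mathrm{pa})\tag{2}$$

for all observed variables $v$, all mechanisms used by the prior, and all parent values. Finite kernels with entries at least $\epsilon$ have overlap $1/\epsilon$. Uniformly bounded structural functions with Gaussian noise of fixed variance have finite overlap, provided $\rho$ is uniformly bounded and supported in a fixed compact interval.

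## 3. The Gap between Adjustment and the Conditional Interventional Distribution

One could bound the gap by comparing both predictions with the true model. Such a bound pays for learning that model, and diverges logarithmically even in regular parametric families (Clarke and Barron, 1990). Our first theorem shows that this cost is avoidable.

**Theorem 3.1.** *Suppose the exit condition holds. For every prior with overlap $\kappa$, every forecaster $q$ and every $n>h$,*

$$R_n(\mathrm{Adj}[q])\le 8(h+1)\,\kappa^{M}\big(2\mathcal I+\mathcal E_n(q)\big).$$

The theorem assumes nothing about $q$. For $q=p$ and finite coupling, the gap is summable over infinite time, whether or not the posterior concentrates.

For an unconfounded treatment we can use the log loss, which is the standard PFN objective. The expected Kullback–Leibler divergence from $\mathrm{CID}_T$ is exactly the loss that the ideal causal PFN saves at time $T$.

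**Theorem 3.2.** *Suppose $a$ has no hidden parent and $h=0$. In place of (2), assume only that $\rho\le\Lambda\,k_a(\cdot\mid\mathrm{pa})$ for all treatment mechanisms and parent values. Then*

$$\sum_{T=0}^{\infty}\mathbb E\,\mathrm{KL}\big(\mathrm{CID}_T\,\|\,\mathrm{Adj}_T[p]\big)\le\frac{\Lambda}{4}\,\mathcal I.$$

*For every $\Lambda\ge2$, the inequality becomes false in the back-door graph if $\Lambda/4$ is replaced by a constant smaller than $(\Lambda-1)/4$.*

This constant does not depend on the number of covariates, the lag order or the function class.

When the exit condition fails, no analogue of Theorem 3.1 holds, for formula (1) or for any other procedure.

**Theorem 3.3.** *Suppose the exit condition fails. There are positive constants $\kappa,C_0,c_0$, depending only on the graph and query, such that the following holds for all large $n$. There exist two priors $\Pi_0,\Pi_1$ on the same finite state spaces, and one forecaster $q$, such that:*

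1. *both priors have mutually independent mechanisms, and overlap $\kappa$ for uniform $\rho$;*
2. *$\mathcal E_n(q)\le1/n$ under both priors;*
3. *every sequence of predictions $\hat p$ satisfies $R_n(\hat p)\ge n^{1-C_0/\log\log n}$ under at least one of them.*

*If $a$ has no hidden parent, or if every hidden variable has an autoregressive edge $u_{t-1}\to u_t$, the last bound improves to $c_0n$.*

Since $q$ is the same for both priors, the lower bound applies to procedures with unlimited access to $q$ and full knowledge of the graph.

## 4. Case Studies

### 4.1. Back-Door, Front-Door and Instrumental Variables

Consider the three structures of Thumm et al. (2026a), with instantaneous edges between variables and an autoregressive edge on every variable. Here $u$ denotes the hidden confounder. The last column gives the worst case over priors with $\mathcal I+\mathcal E_n(q)\le1$ and fixed, sufficiently large overlap.

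| Structure | Block $A$ | Query | Exit condition | Total gap |
|---|---|---|---|---|
| Back-door | $\{a\}$ | $h=0$, or $S=\{0,\dots,h\}$ | holds | $O(1)$ |
| Front-door | $\{a,u,y\}$ | $h=0$, or $S=\{0,\dots,h\}$ | holds | $O(1)$ |
| Back-door | $\{a\}$ | $S=\{0\}$, $h\ge1$ | fails at $a_T\to a_{T+1}$ | $\Theta(n)$ |
| Front-door | $\{a,u,y\}$ | $S=\{0\}$, $h\ge1$ | fails at $a_T\to a_{T+1}$ | $\Theta(n)$ |
| Instrument | $\{a,u,y\}$ | $h=0$ | fails at $a_T\to y_T$ | $\Theta(n)$ |

**Identifiability is not the dividing line.** The third row has no hidden variables, so the effect is identified in every model. The unknown treatment mechanism nevertheless acts as a common cause of $a_T$ and $a_{T+1}$. A sustained intervention cuts the edge between these nodes, which makes it easier to obtain from a forecaster than a single intervention.

Thumm et al. (2026a) use $h=0$ for their back-door experiments and $1\le h\le5$ for their front-door experiments. The two experiments therefore lie on opposite sides of the dichotomy.

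### 4.2. The Cost of Stability

**Proposition 4.1.** *Let $\omega_A,\omega_B$ be independent, let $s$ be any discrete random variable, and let $\theta_C$ be a function of $(\omega_C,s)$ for each block $C$. Then $\mathcal I\le2H(s)$.*

Suppose the weights and activations are drawn independently across variables, and the lagged weights are then rescaled by a factor found in $b$ bisection steps on $[0,1]$. Let $s$ record this factor and a common lag order of at most five. Then

$$\mathcal I\le2\log\big(5(2^b+1)\big),$$

regardless of the number of weights. Thus, under overlap and the exit condition, the spectral-radius clip gives interventional pre-training only a finite total advantage.

## 5. Conclusion

Under the exit condition, the value of interventional pre-training is controlled by the coupling of the prior, its overlap, and the quality of the observational forecaster. Without that condition, interventional targets can carry information that a nearly optimal forecaster lacks, at a constant fraction of all time steps.

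**Limitations and outlook.** The constants grow quickly as overlap deteriorates, and we do not expect useful numerical bounds at the small noise levels of Thumm et al. (2026a). We assume an untruncated context; a discarded burn-in is treated in Appendix B.5. The lower bound is a worst case over priors and does not assert a large gap for a particular Gaussian prior. For graphs outside the last sentence of Theorem 3.3, we do not know whether the factor $n^{-C_0/\log\log n}$ can be removed.

# A. Related Work

### A.1. Causal inference in time series

Eichler and Didelez (2010) give temporal back-door and front-door criteria. Assaad (2024) shows that autoregression of a confounded treatment can invalidate the front-door argument at positive lags. Jahn et al. (2025) bound the time window needed to decide identifiability. The exit condition resembles the criterion of Tian and Pearl (2002) that no child of the treatment lie in its confounded component, except that we form components from whole time series. These works concern a single model rather than a posterior mixture.

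### A.2. Bayesian prediction with independent mechanisms

The closest theoretical results concern zero coupling and exact Bayesian prediction. Rubin (1978) and Saarela et al. (2020) use prior independence to ignore the treatment mechanism. Guo et al. (2024) prove a truncated factorization for exchangeable data with independent mechanisms and no hidden confounders. Ortega et al. (2021) describe how sequence models mistake their own actions for evidence. We know of no earlier bound on the accumulated discrepancy in terms of coupling, or characterization of the graphs that admit one.

### A.3. Causal Foundation Models

Existing guarantees concern convergence as the context grows (Robertson et al., 2025; Balazadeh et al., 2025; Ma et al., 2025; Melnychuk et al., 2026; Thumm et al., 2026a). Thumm et al. (2026b) and Petrović et al. (2026) study the benefit of interventional training empirically. Bai (2026) argues that a Bayes-optimal forecaster has no confounding bias once its inputs block all back-door paths. Under a coupled prior the unknown mechanisms form an additional such path, and Theorem 3.2 bounds its total effect.

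# B. Proofs

We assume $\mathcal I<\infty$ in the upper bounds, since otherwise there is nothing to prove.

## B.1. Two Lemmas

The first lemma is the factorization of Tian and Pearl (2002) in our setting.

**Lemma B.1.**

*(i) If $z_j$ belongs to the block $C$, then $p^\psi(z_j\mid z_{<j})$ depends on $\psi$ only through $\theta_C$.*

*(ii) Under the exit condition, $p^\psi(y_{T+h}\mid do(\mathbf a),\mathcal D)$ is the $y_{T+h}$-marginal of $p_A^\psi(w)\,p_B^\psi(w^*)$.*

*Proof.* Let $L_C^j$ be the product of the densities of the observed nodes of $C$ up to $z_j$, integrated against the kernels of the preceding hidden nodes of $C$. No hidden node has a child in the other block. Hence $L_C^j$ depends only on $(\theta_C,z_{\le j})$, and $p^\psi(z_{\le j})=L_A^jL_B^j$. In passing from $j-1$ to $j$, only the factor of the block containing $z_j$ changes. This proves (i).

For (ii), consider a modified system in which the intervened nodes are drawn naturally. Their children in $A$ read the natural values, and their children in $B$ read the forced values. By the same factorization, $w$ has density $p_A^\psi(w)p_B^\psi(w^*)$ given $\mathcal D$.

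Take all nodes before time $T$, together with all nodes that reach $y_{T+h}$ by a directed path containing no intervened node, including $y_{T+h}$ itself. Every parent of a node in this set is either in the set or intervened. A node in the set with an intervened parent is the second node of a causal path. It therefore lies in $B$ and reads the forced value. Consequently the set has the same joint law in the modified system as under $do(\mathbf a)$. $\square$

The second lemma is the familiar fact that public discussion cannot increase the conditional mutual information between two parties (Maurer, 1993; Ahlswede and Csiszár, 1993). Here the parties are the two blocks, and the trajectory is their discussion.

**Lemma B.2.** *Put $\iota_j=I(z_j;\theta_B\mid z_{<j})$ if $z_j$ belongs to $A$, and $\iota_j=I(z_j;\theta_A\mid z_{<j})$ otherwise. Then $\sum_j\iota_j\le\mathcal I$.*

*Proof.* If $z_j$ belongs to $A$, Lemma B.1(i) gives $I(z_j;\theta_B\mid\theta_A,z_{<j})=0$. Expanding $I(\theta_A,z_j;\theta_B\mid z_{<j})$ in both orders yields

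$$I(\theta_A;\theta_B\mid z_{<j})=\iota_j+I(\theta_A;\theta_B\mid z_{\le j}).$$

By symmetry the same identity holds for nodes in $B$. The sum telescopes. $\square$

## B.2. Proof of Theorem 3.1

Fix $T$ and $\mathcal D$. Until Step 4, all densities are conditional on $\mathcal D$.

**Step 1: Changing measure.** Call a density of $w$ *regular* if each of its successive conditionals is a mixture of the densities $k_v(\cdot\mid\mathrm{pa})$ of the corresponding variable, over mechanisms and parent values. Both inequalities in (2) extend to mixtures, the first by joint convexity of $(x,x')\mapsto x^2/x'$.

Let $f,g$ be regular, where $f$ may depend on $\mathbf a$, and let $\varphi\ge0$. Integrating out nodes from last to first gives $\int f^2/g\le\kappa^M$. By Cauchy–Schwarz,

$$\big(\mathbb E_f\,\varphi(w)\big)^2\le\kappa^M\,\mathbb E_g\,\varphi^2.\tag{3}$$

The marginal of $f$ on the non-intervened nodes also has conditionals that are such mixtures. Compare it with

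$$g^{\mathbf a}=\prod_{j\text{ not intervened}}g(w_j\mid w^*_{<j}).$$

The same argument gives $(\mathbb E_f\varphi(w^*))^2\le\kappa^{M-|S|}\int g^{\mathbf a}\varphi(w^*)^2$. Moreover, $g^{\mathbf a}\prod_{s\in S}\rho(\mathbf a_s)\le\kappa^{|S|}g(w^*)$. Integrating over $\mathbf a$, we obtain

$$\mathbb E_{\mathbf a}\big(\mathbb E_f\,\varphi(w^*)\big)^2\le\kappa^M\,\mathbb E_g\,\varphi^2.\tag{4}$$

We also use two facts about probability densities $g>0$ and $g'$:

$$\mathrm{TV}(g,g')=\mathbb E_g(1-g'/g)_+,\qquad\mathbb E_g(1-g'/g)_+^2\le2\,\mathrm{KL}(g\|g').\tag{5}$$

The second follows from $r-1-\log r\ge\frac12(1-r)_+^2$.

**Step 2: From the CID to the adjusted Bayes forecaster.** Write $\theta=\theta_B$, let $\pi$ be its posterior, and let $p^\theta$ be the Bayes forecaster that is told $\theta$. Lemma B.1(i) gives $p_B^\theta=p_B^\psi$. Cancelling this factor in $p^\theta(w)=\mathbb E[p^\psi(w)\mid\mathcal D,\theta]$ shows that

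$$p_A^\theta(w)=\mathbb E[p_A^\psi(w)\mid\mathcal D,\theta].$$

Put $\tilde p_B=\int p_B^\theta\,d\pi$, and define the probability densities

$$P_0(w)=\int p_A^\theta(w)p_B^\theta(w^*)\,d\pi,\qquad P_1(w)=p_A(w)\tilde p_B(w^*),\qquad P_2(w)=p_A(w)p_B(w^*).$$

By Lemma B.1(ii), the outcome marginal of $P_0$ is $\mathrm{CID}_T$. That of $P_2$ is $\mathrm{Adj}_T[p]$. Let

$$J=\int\mathrm{KL}\big(p_A^\theta p_B^\theta\,\|\,p_Ap_B^\theta\big)\,d\pi.$$

Apply (3) with $f=p_A^\theta(w)p_B^\theta(w^*)$, $g=p^\theta$ and $\varphi=(1-p_A/p_A^\theta)_+$. Both $f$ and $g$ are regular. Using (5), convexity of total variation and Jensen's inequality over $\theta$, we get

$$\mathrm{TV}(P_0,P_1)^2\le2\kappa^MJ.$$

Next apply (4) and (5) with $f=P_2$, $g=p$ and $\varphi=(1-\tilde p_B/p_B)_+$. This gives

$$\mathbb E_{\mathbf a}\mathrm{TV}(P_2,P_1)^2\le2\kappa^M\,\mathrm{KL}(p\,\|\,p_A\tilde p_B)\le2\kappa^MJ,$$

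where the last inequality is joint convexity of KL.

**Step 3: Replacing $p$ by $q$.** Let $P_3(w)=q_A(w)q_B(w^*)$. Since $(1-xx')_+\le(1-x)_++(1-x')_+$ for $x,x'\ge0$,

$$\mathrm{TV}(P_2,P_3)\le\mathbb E_{P_2}\Big(1-\frac{q_A(w)}{p_A(w)}\Big)_++\mathbb E_{P_2}\Big(1-\frac{q_B(w^*)}{p_B(w^*)}\Big)_+.$$

By (3)–(5), the mean squares of these two terms over $\mathbf a$ are at most $2\kappa^M\mathrm{KL}(p\|q_Ap_B)$ and $2\kappa^M\mathrm{KL}(p\|p_Aq_B)$. The two divergences add up to $E:=\mathrm{KL}(p(w)\|q(w))$.

**Step 4: Summing over time.** We have bounded $\mathrm{TV}(P_0,P_3)$ by a sum of four terms. Squaring and passing to outcome marginals gives

$$\mathbb E_{\mathbf a}\mathrm{TV}(\mathrm{CID}_T,\mathrm{Adj}_T[q])^2\le8\kappa^M(2J+E).$$

By the chain rule, $\mathbb E_{\mathcal D}J$ is the sum of $\iota_j$ over the observed nodes of $A$ at times $T,\dots,T+h$. Likewise, $\mathbb E_{\mathcal D}E$ is the part of $\mathcal E_n(q)$ contributed by those times. Each node lies in at most $h+1$ such windows, so Lemma B.2 completes the proof. $\square$

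## B.3. Proof of Theorem 3.2

Here $A=\{a\}$ and the exit condition holds. We may assume that $y_T$ follows $a_T$ in the ordering, since otherwise the gap is zero.

**Step 1: The information spent at one time step.** Condition on all observed nodes before $a_T$, and write $\xi=\theta_A$ and $\theta=\theta_B$. Let $k_\xi$ be the density of $a_T$. By Lemma B.1, the law of $y_T$ given $\psi$ and a treatment value $a$ depends only on $(\theta,a)$, and is the same whether $a$ is observed or forced.

Average this law over $\theta$ given $\xi$, and call the result $\mu_{a,\xi}$. Since $a_T$ and $\theta$ are independent given $\xi$, the interventional and observational predictions are

$$\mu_a=\mathbb E\,\mu_{a,\xi},\qquad\mu_a^{\mathrm{obs}}=\frac{\mathbb E[k_\xi(a)\mu_{a,\xi}]}{\mathbb E\,k_\xi(a)}.$$

The chain rule gives

$$\Delta:=\mathbb E\int k_\xi(a)\,\mathrm{KL}(\mu_{a,\xi}\|\mu_a)\,da=I(y_T;\xi\mid a_T)+\mathbb E\,\mathrm{KL}(\mu_{a_T}^{\mathrm{obs}}\|\mu_{a_T}).$$

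The laws $\mu_a^{\mathrm{obs}}$ and $\mu_a$ arise by passing the laws of $\theta$, with and without conditioning on $a_T=a$, through the same kernel. Data processing therefore yields

$$\Delta\le I(y_T;\xi\mid a_T)+I(a_T;\theta).\tag{6}$$

**Step 2: A pointwise inequality.** Fix $a$ and put

$$r=\rho(a)/\Lambda,\qquad e_\xi=k_\xi(a)-r\ge0,\qquad\bar e=\mathbb E\,e_\xi.$$

If $\bar e=0$, then $\mu_a^{\mathrm{obs}}=\mu_a$. Otherwise let $\nu=\mathbb E[e_\xi\mu_{a,\xi}]/\bar e$, so that $\mu_a^{\mathrm{obs}}=(r\mu_a+\bar e\nu)/(r+\bar e)$. The function

$$F(x)=\frac{\bar e}{4}\,x\log x+r\log\frac{r+\bar ex}{r+\bar e}$$

satisfies $F(1)=0$. It is convex because $(r+\bar ex)^2\ge4r\bar ex$ implies

$$F''(x)=\frac{\bar e}{4x}-\frac{r\bar e^2}{(r+\bar ex)^2}\ge0.$$

Apply Jensen's inequality to $x=d\nu/d\mu_a$ under $\mu_a$, and then use convexity of KL and $e_\xi\le k_\xi(a)$:

$$r\,\mathrm{KL}(\mu_a\|\mu_a^{\mathrm{obs}})\le\frac{\bar e}{4}\,\mathrm{KL}(\nu\|\mu_a)\le\frac14\,\mathbb E\big[k_\xi(a)\,\mathrm{KL}(\mu_{a,\xi}\|\mu_a)\big].$$

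Integration gives $\int\rho(a)\,\mathrm{KL}(\mu_a\|\mu_a^{\mathrm{obs}})\,da\le\Lambda\Delta/4$.

**Step 3: Summing over time.** The laws $\mathrm{CID}_T$ and $\mathrm{Adj}_T[p]$ are averages of $\mu_a$ and $\mu_a^{\mathrm{obs}}$ over the pre-treatment nodes at time $T$, with the same weights. By convexity, their expected divergence is at most $\Lambda\,\mathbb E\Delta/4$. All observed nodes after $a_T$ at time $T$ lie in $B$, so (6) and the chain rule bound $\mathbb E\Delta$ by the sum of $\iota_j$ at time $T$. Lemma B.2 gives the stated inequality.

**Step 4: Near-optimality of the constant.** Let $\tau=1/(\Lambda-1)\le1$, and let $\theta$ be uniform on $\{-1,1\}$. Given $\theta$, let $\xi=0$ with probability $1-\tau$, and $\xi=\pm1$ with probability $\tau(1\pm\eta\theta)/2$. As $\eta\to0$,

$$\mathcal I=(1+o(1))\,\tau\eta^2/2.$$

Take $\rho$ uniform on $\{-1,1\}$. Draw $a_t$ from $\rho$ with probability $1/\Lambda$, and otherwise set $a_t=\xi$. Set $y_t=\theta$ and make the covariate constant.

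At $T=0$ the CID is uniform. Adjustment assigns $y$ the probability $(1+\eta ay/2)/2$, because an observed $a_0=\pm1$ comes from either source with equal probability. The divergence is

$$-\tfrac12\log(1-\eta^2/4)=(1+o(1))\,\eta^2/8.$$

Its ratio to $\mathcal I$ tends to $(\Lambda-1)/4$. Finally, mix the point masses at $\xi$ and $\theta$ with a vanishing uniform component. This makes the kernels positive, preserves the bound on $\rho$, and changes the ratio arbitrarily little. $\square$

## B.4. Proof of Theorem 3.3

The construction uses moment-matched priors on a large alphabet (Lepski et al., 1999; Wu and Yang, 2016) and a chain of masked announcements in the manner of Chaum (1988).

**Step 1: A chain through $A$.** Fix a causal path whose second node lies in $A$. Let $c$ be the variable of its first observed node after the start. Children of hidden variables in $A$ remain in $A$, so $c\in A$.

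There is a chain

$$a=o_0,\ u_1,\ o_1,\ \dots,\ u_k,\ o_k=c$$

in which the $o_i$ are observed, and each hidden $u_i$ reaches both $o_{i-1}$ and $o_i$ by directed paths with hidden interiors. To see this, take the observed variables chained to $a$, together with the hidden variables that reach one of them by such a path. Since every hidden variable has an observed descendant, this set is closed under the joins defining $A$. It therefore contains $A$. If $c=a$, we take $k=0$.

**Step 2: Matching moments.** Fix $d\ge1$ and put $\alpha_j=\frac14+\frac{j}{2d}$ for $0\le j\le d$. Lagrange interpolation gives weights $\lambda_j$ with $\sum_j\lambda_jf(\alpha_j)=f(0)$ for every polynomial $f$ of degree at most $d$. They satisfy

$$\sum_j|\lambda_j|\le\sum_j\frac{(3d/2)^d}{j!\,(d-j)!}=\frac{(3d)^d}{d!}\le9^d.$$

Let $\delta=1/\sum_j|\lambda_j|\ge9^{-d}$. Define a random pair by setting $(\alpha,r_0)=(\alpha_j,\mathbf 1\{\lambda_j<0\})$ with probability $\delta|\lambda_j|$. Then

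$$\mathbb E\big[(-1)^{r_0}f(\alpha)\big]=\delta f(0)\qquad\text{whenever }\deg f\le d.\tag{7}$$

**Step 3: The two priors.** Fix a set of $L$ labels. The mechanism of $a$ contains an independent copy $(\alpha(\ell),r_0(\ell))$ of this pair for each label $\ell$. The mechanism of $u_i$ contains an independent table $r_i$ of uniform bits, indexed by the labels. Under $\Pi_b$, $b\in\{0,1\}$, put

$$\beta(\ell)=r_k(\ell)\oplus b.$$

Nothing else in the mechanisms is drawn at random, so they are mutually independent.

Each variable is a tuple, with a separate coordinate for each role below. Unused variables are constant. Hidden coordinates relay their inputs exactly, including blanks, and in this way $u_i$ sends its table to $o_{i-1}$ and $o_i$. A *noisy* bit is flipped independently with probability $1/4$. At every time:

1. The variable $a$ outputs a fresh uniform label $\ell$ and a *treatment bit* $x\sim\mathrm{Bernoulli}(\alpha(\ell))$.
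2. Along the corresponding time shift of the causal path, $(\ell,x)$ is relayed to $c$. It outputs a *response bit*, a noisy version of $\beta(\ell)x$.
3. Each later observed node on that path outputs a noisy copy of the preceding observed bit on the path.
4. For $0\le i<k$, the variable $o_i$ outputs a fresh uniform label $\ell'$ and an *announcement*, a noisy version of $g_i(\ell')=r_i(\ell')\oplus r_{i+1}(\ell')$.

An observed bit with a blank input is drawn uniformly. No inputs are blank from some constant time $T_0$ onward.

Let $M_0$ bound the number of bits in an observed variable, not counting labels. It depends only on the graph and query. Every observed kernel has density between $2^{-M_0}$ and $(3/2)^{M_0}$ relative to the uniform law, so (2) holds with $\kappa=3^{M_0}$.

**Step 4: The observational laws nearly coincide.** Condition on all labels drawn before time $n$. The treatment bits, responses and announcements split into independent groups, one per label. All remaining observed bits are generated from these by the same channel under both priors.

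Consider a label attached to $N_\ell\le d$ treatment bits. Given $(\alpha,\beta)$, let $P_{\alpha,\beta}$ be the probability of a particular pattern of its treatment and response bits. This is a polynomial of degree at most $d$ in $\alpha$. Moreover $P_{0,0}=P_{0,1}$, because all treatment bits vanish when $\alpha=0$.

The announcements depend on the tables only through $(g_0,\dots,g_{k-1})$. This vector is uniform and independent of $(\alpha,r_0)$, and

$$\beta=r_0\oplus g_0\oplus\dots\oplus g_{k-1}\oplus b.\tag{8}$$

Conditionally on this vector, the probabilities of the pattern under the two priors differ by

$$\pm\,\mathbb E\big[(-1)^{r_0}(P_{\alpha,0}-P_{\alpha,1})\big],$$

which is zero by (7). Hence the group has the same law under both priors.

For any other label the likelihood ratio is at most $3^{N_\ell}$, since $b$ enters only through the response bits. Writing $p_b$ for the law of $\mathcal D_0^{n-1}$ under $\Pi_b$, we obtain

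$$\begin{aligned}\mathrm{KL}(p_0\|p_1)&\le\log3\cdot\mathbb E\sum_\ell N_\ell\,\mathbf 1\{N_\ell>d\}\\&=n\log3\cdot\Pr\big(\mathrm{Bin}(n-1,1/L)\ge d\big)\le\frac{2n\,(n/L)^d}{d!}.\end{aligned}\tag{9}$$

Choose $L=n$ and the least $d$ with $d!\ge2n^2$. Then $d=O(\log n/\log\log n)$, and $q=p_1$ has excess loss at most $1/n$ under both priors.

**Step 5: The interventional laws differ.** Let $n/2\le T<n-h$, and let $(\ell,x)$ be the forced label and treatment bit at the start of the causal path. Let $\Omega$ be the event that $x=1$ and that each $o_i$, $i<k$, made an announcement for $\ell$ during $[T_0,T)$. For large $n$,

$$\Pr(\Omega)=\tfrac12\big(1-(1-1/L)^{T-T_0}\big)^k\ge\tfrac12\,4^{-k}.$$

Let $\hat g_i$ be the first such announcement, and let $\hat y$ be the path bit at $y_{T+h}$. Define

$$\phi(\mathcal D,\mathbf a,y_{T+h})=\mathbf 1_\Omega\,(-1)^{\hat y\oplus\hat g_0\oplus\dots\oplus\hat g_{k-1}}.$$

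No later node of the path is intervened. On $\Omega$, equation (8) therefore shows that the exponent equals $r_0(\ell)\oplus b$ plus a fixed number $M_1$ of independent noise bits. The event $\Omega$ is independent of the tables and the noise. Using (7) with $f=1$, the interventional expectation under $\Pi_b$ is

$$\mathbb E_b\,\phi=(-1)^b\gamma,\qquad\gamma=2^{-M_1}\delta\Pr(\Omega).$$

Now let $\hat p_T$ be arbitrary. Replacing $\mathrm{CID}_T$ by $\hat p_T$ changes $\mathbb E_b\phi$ by at most $2\,\mathbb E_b\mathrm{TV}(\mathrm{CID}_T,\hat p_T)$, where the CID is that of $\Pi_b$. After this replacement, the expectations under the two priors differ by at most $2\,\mathrm{TV}(p_0,p_1)$. By Pinsker's inequality,

$$\sum_{b=0}^1\mathbb E_b\,\mathrm{TV}(\mathrm{CID}_T,\hat p_T)\ge\gamma-(2n)^{-1/2}\ge\gamma/2$$

for large $n$, since $\gamma=n^{-o(1)}$. The corresponding sum of expected squares is at least $\gamma^2/8$. Summing over $T$ shows that, under one of the priors, $R_n(\hat p)$ is at least a constant times $n\,81^{-d}$. This proves the general bound.

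**Step 6: The linear cases.** If $k=0$, there are no announcements and $\Pr(\Omega)=1/2$ for every $L$. Choose $d=1$ and $L=2n^3$. Then (9) is at most $1/n$ and $\gamma$ is constant, so Step 5 gives $R_n\ge c_0n$. This covers every treatment without hidden parents.

Suppose instead that $k\ge1$ and all hidden variables are autoregressive. Let each $u_i$ count time modulo $n$ and relay the count with its table. Replace the random labels by times, which are not output:

- The treatment bit at time $t\ge T_0$ and its response use label $t$.
- An announcement at time $t\ge T_0$ uses label $t+h+1$.
- Earlier treatment bits, their responses and earlier announcements are uniform.

Before time $n$, each label is attached to at most one treatment bit, so Step 4 with $d=1$ gives $p_0=p_1$. The label $T+s$ of an intervened node is announced at time $T+s-h-1<T$. Hence $\Pr(\Omega)=1/2$ for large $n$, and Step 5 again gives $R_n\ge c_0n$. $\square$

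## B.5. Proof of Proposition 4.1 and a Note on Burn-in

By data processing and the chain rule,

$$\mathcal I\le I(\omega_A,s;\omega_B,s)=H(s)+I(\omega_A;\omega_B\mid s).$$

Independence of $\omega_A$ and $\omega_B$ gives

$$I(\omega_A;\omega_B\mid s)\le I(\omega_A;\omega_B,s)=I(\omega_A;s\mid\omega_B)\le H(s).\qquad\square$$

**Burn-in.** Suppose the first $n_0$ steps are discarded, the prior has overlap $\kappa$, and $B$ contains no hidden variable, as in the back-door and front-door graphs. Let $Z$ be the first $K$ recorded steps and $U$ the hidden values at those times.

Conditionally on $Z$, the proofs of Theorems 3.1 and 3.2 apply to the subsequent process, with $(\theta_A,U)$ in place of $\theta_A$. To bound the resulting coupling, let $Z^+$ contain all nodes up to the end of $Z$, including hidden and discarded ones. Then

$$I(\theta_A,U;\theta_B\mid Z)\le\mathcal I+I(Z^+;\theta_B\mid\theta_A)\le\mathcal I+|B|(n_0+K)\log\kappa.$$

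The last inequality holds because only nodes of $B$ contribute to the chain rule, and each contributes at most $\log\kappa$ by (2) and $\mathrm{KL}(k\|k')\le\log\int k^2/k'$. Both upper bounds therefore hold for the sums over $T\ge K$, with this larger value in place of $\mathcal I$.
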